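# A Simpler Proof for Stackelberg Laminar Matroid Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg matroid pricing, a *leader* prices her items in competition with items of fixed cost. Each *follower* then buys a cheapest basis of his matroid and breaks ties in her favor. As usual, supply is unlimited and every follower has a basis of fixed-cost items.

Böhnlein and Schaudt showed that optimal prices can be found in polynomial time for one follower with a laminar matroid, given by its laminar family and capacities. We give a short, self-contained proof. One number per set of the family certifies that a basis is cheapest, and the leader optimizes over these certificates directly.

We also give short proofs of their two theorems on multiple followers. For uniform matroids, pricing is a longest path problem in a grid. For partition matroids, it is NP-hard for every fixed number $\ell\ge2$ of followers.

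**Keywords:** Stackelberg pricing · Laminar matroids · Node potentials · Dynamic programming

## 1 Introduction

A seller who knows her competitors' prices and her customers' needs can predict what she will sell at any prices of her own. A *Stackelberg pricing problem* asks for the prices that earn her the most. The seller is called the *leader*, and the customers are the *followers*.

Labbé et al. [7] introduced such a problem for road tolls, where followers buy shortest paths. Cardinal et al. [3] considered a follower who buys a minimum spanning tree, and proved that pricing is APX-hard. So a greedy follower does not make the leader's task easy, and one may ask which matroids do.

Böhnlein and Schaudt [2] answered this for uniform, partition and laminar matroids. Their central result is a polynomial algorithm for one follower with a laminar matroid. It is a dynamic program on the tree of the laminar family. A state records how many items are bought from a set, the largest weight bought, and the smallest weight that could still be added. These two weights must be attained exactly. This calls for separate routines on the minimal sets and for four compatibility conditions when states are merged.

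**Our Results.** We give a simpler proof of this theorem. We show that a basis is cheapest exactly when the tree carries a *potential*: one number per node, which a child inherits from its parent, except that it may drop when the child's capacity is used up. An item weighs at least the potential of its leaf, and exactly that much if it is bought.

The leader can therefore choose a basis and a potential, and read her prices off the leaves. A potential need not be the weight of any item below its node, so no extreme weights have to be tracked. The base case is a single item, and merging two children only splits a count. The proof uses nothing beyond the matroid axioms.

Sections 3 and 5 reprove the other two theorems of [2]. The reduction in [2] uses a number of followers that grows with the instance, while ours needs two. The main proof is in Sect. 4 and is independent of these two sections. Table 1 compares the arguments. It refers to the proceedings version of [2], which defers most proofs to a full version that we have not seen.

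**Table 1.** The arguments of [2] and of this paper.

| Case | Result | In [2] | Here |
|---|---|---|---|
| Uniform, multiple followers | poly-time | recursion on a follower and two counts | longest path in a grid |
| Laminar, one follower | poly-time | a count and two exact extreme weights | a count and a potential |
| Partition, multiple followers | NP-hard | hitting set, many followers | vertex cover, two followers |

**Related Work.** From [2] we keep the binary tree and the plan of counting bought items from the bottom up. Our potentials are the classical node potentials of minimum cost flow (see [1, Ch. 9]), specialized to a tree, and Lemma 4.1 is the corresponding complementary slackness condition. We prove it directly. Replacing a follower by his optimality conditions is standard in bilevel pricing [7]. What we add is the observation that, for laminar matroids, these conditions already form the dynamic program.

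Cardinal et al. [3] observed that prices can be restricted to the fixed costs, and we adapt their rounding argument to potentials. Encoding a cover by the prices 1 and 2 is taken from [2, 3]. Dynamic programs are also known for spanning tree pricing on graphs of bounded treewidth [4]. Scheder and Tantow [8] combine duality with dynamic programming for vertex cover pricing on trees. Grüne et al. [6] study followers who face NP-complete problems.

## 2 Preliminaries

**Matroids.** A *matroid* on a finite set $E$ is a nonempty family of *independent* sets that is closed under taking subsets and has the *augmentation property*: if $I,J$ are independent and $|I|<|J|$, then $I+f$ is independent for some $f\in J\setminus I$. The maximal independent sets are the *bases*. Their common size is the *rank*.

**Stackelberg Pricing Problems.** The set $E$ consists of a set $E_f$ of $m$ *fixed-cost* items and a set $E_p$ of $n$ *priceable* items. Costs $c:E_f\to\mathbb R$ are given, and the leader picks prices $p:E_p\to\mathbb R$. The *weight* $w(e)$ of an item is its cost or its price.

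Each of $\ell$ followers has a matroid on $E$. Among its bases of minimum weight, he buys a basis $B$ that maximizes his payment $\sum_{e\in B\cap E_p}p(e)$ to the leader. Several followers may buy the same item. The leader wants to maximize the sum $\operatorname{rev}(p)$ of the payments.

As in [2], every follower has a basis inside $E_f$, so that the revenue is bounded. If $E_f=\emptyset$, nothing is bought. We therefore assume that the set of costs
$$C=\{c(e):e\in E_f\}$$
is nonempty. Costs may be negative or repeated. Running times count arithmetic operations and comparisons. All values we compute are sums of polynomially many costs, so for rational costs the bit complexity is polynomial as well.

## 3 Uniform Matroid

The bases of the *uniform matroid* of rank $s_i$ are all sets of $s_i$ items. Let the followers have ranks $s_1,\dots,s_\ell$, and put $s=\max_i s_i\le m$. Let $g_1,\dots,g_m$ be the fixed-cost items, with costs $c_1\le\dots\le c_m$. When all items are sorted by weight, position $j$ is bought by
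$$d_j=|\{i:s_i\ge j\}|$$
followers. The leader only has to decide how her items interleave with the $g_j$.

Consider the grid of integer pairs $(a,b)$ with $0\le a\le n$, $b\ge0$ and $a+b\le s$. It has the following arcs, whenever both ends exist:

- a *fixed* arc $(a,b)\to(a,b+1)$ of length $0$;
- a *priceable* arc $(a,b)\to(a+1,b)$ of length $d_{a+b+1}\,c_{b+1}$.

**Lemma 3.1.** *The maximum revenue equals the maximum length of a path with $s$ arcs that starts at $(0,0)$.*

*Proof.* Given $p$, sort $E$ by weight. Break ties in favor of items that pay the leader more, keeping the $g_j$ in their order. The first $s_i$ items are then a valid choice for follower $i$. Read the types of the first $s$ items as a path. A priceable item among them that comes after $a$ priceable and $b$ fixed-cost items is sold $d_{a+b+1}$ times. It precedes $g_{b+1}$, so its price is at most $c_{b+1}$. Hence $\operatorname{rev}(p)$ is at most the length of the path.

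Conversely, follow a path. For an arc leaving $(a,b)$, list $g_{b+1}$ if the arc is fixed, and otherwise list a new priceable item with price $c_{b+1}$. Give the remaining priceable items price $c_m$. The list is sorted by weight, and no unlisted item is lighter than a listed one. So its first $s_i$ items form a minimum weight basis for follower $i$, and the revenue is at least the length of the path. $\square$

The grid is acyclic and has at most $(m+1)(n+1)$ vertices. A longest path is found in time linear in its size, and the proof turns it into prices.

**Theorem 3.1 ([2]).** *For any number of followers with uniform matroids, optimal prices can be computed in polynomial time.*

## 4 Laminar Matroid

A family $\mathcal F$ of nonempty subsets of $E$ is *laminar* if any two members are disjoint or nested. Given integer capacities $\varphi(X)\ge0$, a set $S$ is independent in the *laminar matroid* if $|S\cap X|\le\varphi(X)$ for all $X\in\mathcal F$. We consider one follower, given by $\mathcal F$ and $\varphi$. Let $r$ be the rank, which can be computed greedily.

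Add $E$ and all singletons to $\mathcal F$, so that inclusion makes $\mathcal F$ a tree with root $E$. While some node has more than two children, add the union of two of them. Give each new set $X$ capacity $|X|$, lower any capacity above $|X|$ to $|X|$, and set $\varphi(E)=r$. The matroid is unchanged, and $\mathcal F$ is now a binary tree. We identify its leaves with the items and write $X^\uparrow$ for the parent of $X$.

A node $X$ is *full* for a set $B$ if $|B\cap X|=\varphi(X)$. If $B$ is a basis, then the root and all leaves in $B$ are full.

**Definition 4.1.** A *potential* for a basis $B$ and weights $w$ is a function $\pi:\mathcal F\to\mathbb R$ such that

- **P1** $\ \pi(X)\le\pi(X^\uparrow)$ for every node $X\ne E$, with equality if $X$ is not full;
- **P2** $\ \pi(e)\le w(e)$ for every item $e$, with equality if $e\in B$.

**Lemma 4.1.** *A basis has minimum weight if and only if it has a potential.*

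*Proof.* Let $\pi$ be a potential for $B$, and put $y_X=\pi(X^\uparrow)-\pi(X)\ge0$. Telescoping along the paths from the leaves to the root gives, for every basis $B'$,
$$
\sum_{e\in B'}w(e)\ \ge\ \sum_{e\in B'}\pi(e)\ =\ r\,\pi(E)-\sum_{X\ne E}y_X|B'\cap X|\ \ge\ r\,\pi(E)-\sum_{X\neq E}y_X\varphi(X).
$$
For $B'=B$, both inequalities are tight by P2 and P1. So $B$ has minimum weight.

Conversely, let $B$ have minimum weight. Let $\hat X$ be the smallest full node containing $X$, and put
$$\pi(X)=\max\{w(f):f\in B\cap\hat X\},$$
where an empty maximum is read as the smallest weight in $E$. Passing from $X$ to $X^\uparrow$ can only enlarge $\hat X$, and leaves it unchanged if $X$ is not full. This gives P1.

If $e\in B$, then $\hat e=\{e\}$ and $\pi(e)=w(e)$. If $e\notin B$, take any $f\in B\cap\hat e$. Every full node containing $e$ also contains $f$, so $B-f+e$ is a basis, and $w(f)\le w(e)$. Thus $\pi(e)\le w(e)$, which gives P2. $\square$

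**The Leader's Problem.** Call a pair of a basis $B$ and a function $\pi:\mathcal F\to C$ *admissible* if P1 holds and P2 holds for the fixed-cost items. Its *value* is $\sum_{e\in B\cap E_p}\pi(e)$. Prices do not occur in this definition.

**Lemma 4.2.** *Admissible pairs exist. If $(B,\pi)$ is one of maximum value, then the prices $p(e)=\pi(e)$ are optimal and their revenue is that value.*

*Proof.* For any admissible pair, the prices $p(e)=\pi(e)$ make $\pi$ a potential for $B$. By Lemma 4.1, $B$ has minimum weight, so the revenue is at least the value of the pair.

Now let $p$ be arbitrary. We find an admissible pair of value at least $\operatorname{rev}(p)$. Let $B$ be the basis bought, and let $\pi$ be a potential for it. Round each value of $\pi$ up to the nearest element of $C$, or down to $\max C$ if it exceeds $\max C$. Rounding is nondecreasing and fixes $C$. It therefore preserves P1, and P2 for fixed-cost items, so we obtain an admissible pair.

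Let $e\in B\cap E_p$. Augmenting $B-e$ from a basis inside $E_f$ gives a basis $B-e+f$ with $f\in E_f$. Hence $\pi(e)=p(e)\le c(f)\le\max C$, and $\pi(e)$ was not rounded down. So the value is at least $\operatorname{rev}(p)$. $\square$

**The Recursion.** It remains to find a best admissible pair. For a node $X$, an integer $0\le k\le\varphi(X)$ and $t\in C$, consider a set $B\subseteq X$ with $|B|=k$ and a $C$-valued function $\pi$ on the subtree of $X$ with $\pi(X)=t$. Require the capacities and P1 at the nodes strictly below $X$, and P2 for the fixed-cost items of $X$. Let $\lambda_X(k,t)$ be the maximum value of such a pair, or $-\infty$ if there is none.

At a leaf $e$, the definition reads
$$
\lambda_e(k,t)=\begin{cases}
kt,& e\in E_p,\\
0,& e\in E_f\text{ and }t\le c(e),\text{ with equality if }k=1,\\
-\infty,&\text{otherwise.}
\end{cases}\tag{1}
$$
If the parent of $X$ has potential $t$, then by P1 the best contribution of $k$ items from $X$ is
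$$
\mu_X(k,t)=\begin{cases}
\lambda_X(k,t),&k<\varphi(X),\\
\max\{\lambda_X(k,t'):t'\in C,\ t'\le t\},&k=\varphi(X).
\end{cases}\tag{2}
$$
Let $X$ have children $Y$ and $Z$. Once $t$ and the counts of the children are fixed, no condition links the two subtrees. Thus
$$
\lambda_X(k,t)=\max\{\mu_Y(i,t)+\mu_Z(j,t):\ i+j=k,\ 0\le i\le\varphi(Y),\ 0\le j\le\varphi(Z)\},\tag{3}
$$
with $\max\emptyset=-\infty$.

By Lemma 4.2, the maximum revenue is $\max_{t\in C}\lambda_E(r,t)$. Tracing back the maximizers yields $(B,\pi)$, and with it the prices.

Using running maxima, (1) and (2) take constant time per entry. Evaluating (3) for all $k$ and $t$ takes $O(|C|\,|Y|\,|Z|)$ operations. Every pair of items is separated at exactly one node, so the products $|Y|\,|Z|$ sum to $\binom{m+n}{2}$. This proves the main theorem.

**Theorem 4.1 (cf. [2]).** *For one follower with a laminar matroid, given by its laminar family and capacities, optimal prices can be computed in polynomial time. Once the binary tree is built, $O(|C|\,(m+n)^2)$ operations suffice, where $|C|\le m$ is the number of distinct costs.*

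## 5 Partition Matroid

A *partition matroid* is a laminar matroid whose family is a partition of $E$ into *blocks*. Theorem 4.1 covers one such follower. A second follower, with a partition of his own, makes the problem hard.

**Theorem 5.1 (cf. [2]).** *For every fixed $\ell\ge2$, computing the maximum revenue from $\ell$ followers with partition matroids is NP-hard, even if all costs are 1 or 2. Hence the same holds for laminar matroids.*

*Proof.* It is NP-hard to compute the minimum size $\tau$ of a vertex cover in a graph $G=(V,L)$ of maximum degree at most 3 [5]. Given $G$, we form the following blocks.

- For each vertex $v$, the block $A_v$ has three priceable items and three items of costs $1,2,2$.
- For each edge $uv$, the block $A_{uv}$ has one priceable item of $A_u$, one of $A_v$, and a new item of cost 1. By the degree bound, we can choose the edge blocks pairwise disjoint.

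The first follower has the vertex blocks, with capacity 3. The second has the edge blocks, with capacity 1. Each puts all other items into a block of capacity 0, and any further followers have rank 0. Every follower has a basis inside $E_f$. We claim that the maximum revenue is $4|V|+|L|-\tau$.

Let $W$ be a minimum vertex cover. Give the priceable items of $A_v$ price 1 if $v\in W$, and price 2 otherwise. Then $A_v$ pays 3 in the first case and 4 in the second, and every edge block pays 1. This attains the claimed revenue.

For arbitrary prices, let $W$ be the set of vertices $v$ such that $A_v$ has a priceable item of price at most 1. If the first follower does not buy the item of cost 1 in $A_v$, then his three items weigh at most 1 each, and $A_v$ pays at most 3. If he does buy it, then his other two items weigh at most 2 each, and one of them weighs at most 1 when $v\in W$. So $A_v$ pays at most 4, and at most 3 when $v\in W$.

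An edge block pays at most 1, and it pays nothing if the edge has no end in $W$. Suppose that $q$ edges have no end in $W$. Then
$$\operatorname{rev}(p)\le4|V|+|L|-(|W|+q).$$
Adding one end of each such edge to $W$ gives a vertex cover, so $|W|+q\ge\tau$. $\square$

## 6 Conclusion and Future Work

Laminar pricing with one follower is easy because the follower's choice has a certificate that is checked along the edges of a tree, and because only polynomially many values are needed at each node. It would be interesting to find other matroid classes with such certificates.

With two followers, Theorem 5.1 shows that some restriction is needed unless P = NP. A natural case to examine is that of arbitrarily many followers who share one laminar family and differ only in their capacities. Section 3 handles the family $\{E\}$.
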